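# An order barrier for Newton-like methods with a common denominator

Claude

*Autonomous unpublished manuscript*

## Abstract

The rational model of Saheya, Chen, Sui and Wu gives all $n$ equations of a nonlinear system the same linear denominator. This amounts to Newton's method with a step length. We bound what any choice of that denominator can achieve on systems of class $C^q$. Suppose that the step lengths are bounded and are computed from derivatives of order at most $q$ at the iterates, with unlimited memory and randomization. Then the guaranteed R-order is at most the positive root of $\rho^n=\rho^{n-1}+\dots+\rho+q$. This root is at most $2+(q-2)/(2^n-1)$, whereas the same information gives order $q$ when the direction is free. An explicit rule attains the bound on systems whose Taylor polynomial of degree $q-1$ at the zero is uncoupled, and the hard examples belong to this class. For general $C^3$ systems of two equations, with second derivatives available, the best guaranteed order is exactly $\sqrt5$.

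**Keywords:** Rational approximation, Newton's method, Step length, Maximal order, Lower bound

**Mathematics Subject Classification:** 65H10, 65Y20

## Background

We study the solution of

$$F(x)=0,\qquad F:D\subset\mathbb R^n\to\mathbb R^n, \tag{1}$$

near a zero $x_*$ at which the Jacobian $J$ is nonsingular. Write $F_k=F(x_k)$ and $J_k=J(x_k)$. Saheya et al. (2016) replaced Newton's linear model by $F_k+J_ks/(1+b_k^{\mathrm T}s)$, where $b_k$ is a horizon vector in the sense of Davidon (1980). The resulting iteration is

$$x_{k+1}=x_k-(J_k+F_kb_k^{\mathrm T})^{-1}F_k. \tag{2}$$

One denominator serves all $n$ equations. This distinguishes the model from that of Sui et al. (2014), where each function has its own. Saheya et al. obtained local quadratic convergence for the choice

$$b_0=0,\qquad b_k=\frac{y^{\mathrm T}(y-J_ks)}{(y^{\mathrm T}y)(s^{\mathrm T}s)}\,s,\qquad s=x_k-x_{k-1},\quad y=F_k-F_{k-1}. \tag{3}$$

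There are reasons to hope for more than order two. For $n=1$, the scheme (2)–(3) is two-point linear fractional interpolation and has order $1+\sqrt2$; the same formula appears in Tiruneh (2012). Longer memory brings the scalar order close to three (Traub 1964; Cassel 2020), and a horizon computed from $F''$ gives Halley's cubic method. For systems, Wang and Wang (2021) gave a quadratically convergent Gauss–Newton version. The abstract of Barintag et al. (2026) announces third order convergence for the scheme of Saheya et al. We have not examined the hypotheses of that paper, but Proposition 1 below shows that (2)–(3) can have order exactly two on a quadratic system.

Two other lines of work are close to ours. The first bounds the order of a method in terms of the information it uses (Brent et al. 1973; Woźniakowski 1974), and includes the recent proofs of the Kung–Traub conjecture and its analogue for systems (Colbrook 2026; Castro Marín 2026). Such bounds do not detect the cost of a restricted direction. The second concerns Newton's method with step lengths. Hildebrand (2020) optimizes a single step for self-concordant functions, and Shea and Schmidt (2024) give conditions under which step lengths preserve quadratic convergence. We know of no earlier result that separates the order attainable by step lengths over many iterations from the order that the same information allows.

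In this paper we prove such a separation. For an integer $q\ge2$, let $\rho_{n,q}$ be the positive root of $\rho^n=\rho^{n-1}+\dots+\rho+q$, or equivalently of

$$(\rho-2)(1+\rho+\dots+\rho^{n-1})=q-2. \tag{4}$$

Thus $\rho_{1,q}=q$ and $2\le\rho_{n,q}\le2+(q-2)/(2^n-1)$. We consider rules that evaluate $F$ and its derivatives only at the iterates, and runs whose step lengths are bounded.

- No such rule guarantees an R-order above $\rho_{n,q}$ on $C^q$ systems. This holds even for *weakly coupled* systems, whose Taylor polynomial of degree $q-1$ at $x_*$ is uncoupled (Theorem 1).
- On weakly coupled systems, a rule using $q-1$ derivatives attains $\rho_{n,q}$. For $q=3$, a rule using only the data in (3) attains asymptotically half of the gain $\rho_{n,3}-2$ (Theorem 2).
- On all $C^3$ systems of two equations, with second derivatives available, the best guaranteed order is $\sqrt5$ (Theorem 3).

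Hiding the zero by perturbations that vanish at the previous iterates is a standard device, as is the use of a random instance against randomized rules (Yao 1977). The difficulty here is that a rule can spend early steps arranging coincidences among the error coordinates and profit from them later. We control all such strategies through the distances from the error to a nested family of algebraic sets.

The next section defines the rules and gives two algorithms. The section "Convergence analysis" contains the three theorems. We then list numerical values, give an example for (3), and conclude.

## Rational approximation and step length rules

We use the maximum norm and put $e_k=x_k-x_*$ and $d_k=J_k^{-1}F_k$. The $i$th coordinate of $e_k$ is $e_{k,i}$. Scalar functions act on vectors coordinatewise unless stated otherwise.

Since $J_k+F_kb_k^{\mathrm T}=J_k(I+d_kb_k^{\mathrm T})$, the iteration (2) reads

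$$x_{k+1}=x_k-t_kd_k, \tag{5}$$

with $t_k=1/(1+b_k^{\mathrm T}d_k)$. If $d_k\ne0$, every nonzero $t_k$ arises from some $b_k$. We therefore study (5) with arbitrary real $t_k$.

A *rule* is a sequence of Borel functions that compute $t_k$ from the points $x_0,\dots,x_k$, the derivatives of $F$ of orders $0,\dots,q$ at these points, and a random seed. Line searches that evaluate $F$ at other points are not included.

A run is *admissible* if it stays in $D$, converges to $x_*$, and has $\sup_k|t_k|<\infty$. For a convergent run that never reaches $x_*$, the last condition is automatic if $\|e_{k+1}\|=O(\|e_k\|)$, because $|t_k|\|d_k\|\le\|e_k\|+\|e_{k+1}\|$. In particular, it holds if the horizon vectors are bounded or the residuals do not increase.

A convergent run has R-order *at least* $\omega$ if $\|e_k\|\le C\theta^{\omega^k}$ for some $C$ and some $\theta\in(0,1)$. It has R-order *at most* $\omega$ if no $e_k$ vanishes and $\limsup_k|\log\|e_k\||^{1/k}\le\omega$.

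Our two algorithms spend each step length on the coordinate whose error appears largest. Let $\Psi_k$ be the value at $0$ of the Taylor polynomial of degree $q-1$, centred at $F_k$, of the local inverse of $F$. This is the classical Chebyshev–Schröder step (Traub 1964), and Taylor's theorem gives $\Psi_k-x_*=O(\|e_k\|^q)$.

**Algorithm 1** (derivatives up to order $q-1$)

*Step 1.* Choose $x_0$ and put $k=0$.

*Step 2.* Stop if $F_k=0$. Otherwise let $i=i_k$ be the first index maximizing $|d_{k,i}|$.

*Step 3.* Apply (5) with $t_k=(x_k-\Psi_k)_i/d_{k,i}$.

*Step 4.* Increase $k$ by one and return to Step 2.

**Algorithm 2** (function values and Jacobians only)

Proceed as in Algorithm 1, with Step 3 replaced as follows.

*Step 3′.* Take $s$ and $y$ as in (3). If $k\ge1$ and $s_i^2\ge\|s\|^3$, put

$$\beta_k=\frac1{s_i}-\frac1{(J_k^{-1}y)_i}.$$

Otherwise put $\beta_k=0$. Apply (2) with $b_k$ equal to $\beta_k$ times the $i$th unit vector.

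The formula for $\beta_k$ imposes the interpolation condition of Saheya et al. on one coordinate, after multiplication by $J_k^{-1}$.

## Convergence analysis

We refer to the following conditions.

**Assumption 1** (i) $F$ is of class $C^q$ near $x_*$, $F(x_*)=0$, and $J(x_*)$ is nonsingular.

(ii) There are polynomials $p_1,\dots,p_n$ in one variable, of degree less than $q$, such that

$$J(x_*)^{-1}F(x_*+s)=(p_1(s_1),\dots,p_n(s_n))^{\mathrm T}+O(\|s\|^q).$$

Part (ii) is what we call weak coupling. For $q=2$ it follows from (i).

### A barrier for every rule

We first construct a random system on $D=(-\frac12,\frac12)^n$. Fix a smooth function $\chi:\mathbb R^n\to[0,1]$ that equals $1$ for $\|z\|\le\frac12$ and $0$ for $\|z\|\ge1$. Let $\xi_1,\xi_2,\dots$ be independent and uniform on $[-1,1]^n$. Put

$$\alpha_m=\varepsilon m^{-2}2^{-qm},\qquad \zeta_m=\sum_{l<m}\alpha_l\xi_l,\qquad x_*=\sum_{l\ge1}\alpha_l\xi_l,$$

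and define

$$r(x)=\sum_{m\ge1}\alpha_m\xi_m\,\chi\big(2^m(x-\zeta_m)\big),\qquad G(z)=\frac z{1-z},\qquad F(x)=G(x-r(x)). \tag{6}$$

The series and its derivatives up to order $q$ converge uniformly. Fix $\varepsilon\le\frac18$ so small that always $\|r\|\le\frac18$ and $\|r'\|\le\frac12$.

We have $\|x_*-\zeta_m\|\le2\alpha_m\le2^{-m-2}$. Hence the $m$th cutoff equals $1$ near $x_*$ and vanishes for $\|x-x_*\|>2^{1-m}$. Consequently $r(x_*)=x_*$, and the derivatives of $r$ of orders $1,\dots,q$ vanish at $x_*$. So $F$ satisfies both parts of Assumption 1. Its Jacobian is nonsingular on $D$, and $x_*$ is its only zero because $r$ is a contraction.

With $z=x-r(x)$ and $e=x-x_*$, we have

$$J(x)^{-1}F(x)=(I-r'(x))^{-1}(z-z^2)=e-e^2+O(\|e\|^q).$$

Every admissible run therefore satisfies

$$e_{k+1}=P_k(e_k)+O(\|e_k\|^q),\qquad P_k(z)=(1-t_k)z+t_kz^2. \tag{7}$$

These systems are easy when each equation may have its own denominator. Indeed, $x-F(x)/(1+F(x))=r(x)$, so a single function value gives a step of order $q$.

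Fix a rule. Take $x_0$ uniform on $D$, with $x_0$, the seed and the $\xi_m$ independent. We need three lemmas. The first says that the rule cannot aim accurately at an algebraic hypersurface.

**Lemma 1** *Let $H\subset\mathbb C^n$ be the zero set of a nonzero polynomial, with $0\in H$. Almost surely, if the run on (6) is admissible, there is a constant $C$ such that*

$$\operatorname{dist}(e_{k+1},H)\ge C^{-k-1}\|e_k\|^q>0\qquad(k\ge0).$$

*Proof* Let $N$ be the degree of the polynomial and let $U=[-1,1]^n$. We use the inequality of Brudnyi and Ganzburg (1973): for a real polynomial $p$ of degree at most $N$ and a measurable $E\subset U$ of positive measure,

$$\max_U|p|\le(4n|U|/|E|)^N\sup_E|p|.$$

It extends to complex $p$ by considering $\operatorname{Re}(e^{\mathrm i\phi}p)$. If $\xi\in U$ lies within $\eta\le1$ of a complex zero of $p$, then $|p(\xi)|\le C\eta\max_U|p|$, by equivalence of norms on polynomials of degree at most $N$. Thus, uniformly in $z\in\mathbb R^n$ and $m$,

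$$\Pr\{\operatorname{dist}(z-\alpha_m\xi_m,H)\le\alpha_m\eta\}\le C\eta^{1/N}. \tag{8}$$

Let $x_k^{(m)}$ be the iterates obtained from the same $x_0$ and seed when only the terms of index less than $m$ are kept in $r$. Set them to $0$ where undefined. They do not depend on $\xi_m$. Conditioning on all the other variables, we may apply (8) to $x_k^{(m)}-x_*$ with $\eta=(km)^{-2N}$. The probabilities are summable over $k,m\ge1$, and each distance is almost surely positive. By the Borel–Cantelli lemma, there is almost surely a $c>0$ with

$$\operatorname{dist}(x_k^{(m)}-x_*,H)\ge c\,\alpha_m(km)^{-2N}\qquad(k,m\ge1).$$

Put $\mu_k=\min_{j\le k}\|e_j\|<1$. Almost surely $\mu_0>0$. If $\mu_k>0$, let $m$ be the least integer with $2^{1-m}<\mu_k$. The full and truncated systems agree near $x_0,\dots,x_k$, so $x_{k+1}=x_{k+1}^{(m)}$. Since $2^{-m}\ge\mu_k/4$, we obtain

$$\operatorname{dist}(e_{k+1},H)\ge c'\mu_k^q\big((k+1)m\big)^{-2N-2}. \tag{9}$$

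Because $0\in H$, this gives $\mu_{k+1}>0$ and

$$\log(1/\mu_{k+1})\le(q+1)\log(1/\mu_k)+O(k+1).$$

Hence $m=O((q+2)^k)$ in (9). Finally, (7) gives $\|e_{j+1}\|\le L\|e_j\|$ for some $L\ge1$, so $\mu_k\ge L^{-k}\|e_k\|$. Substituting both bounds in (9) proves the lemma. □

Next we describe the configurations that a few steps can collapse to a point. Let $u=(u_0,\dots,u_n)\in\mathbb C^{n+1}$ and $\mathbf 1=(1,\dots,1)$. A *fold* replaces $u$ by $(u-c\mathbf 1)^2$ for some $c\in\mathbb C$. The fold is *pinned* if $c$ is one of the coordinates of $u$, and *free* otherwise.

Let $Z_{T,f}$ be the set of vectors that can be turned into a multiple of $\mathbf 1$ by at most $T$ folds, at most $f$ of them free. These sets contain $0$ and increase with $T$ and $f$. By induction on $T$, they are invariant under $u\mapsto\alpha u+\beta\mathbf 1$ for $\alpha\ne0$.

**Lemma 2** *The Zariski closure of $Z_{T,f}$ has dimension at most $f+1$. Consequently $\{z\in\mathbb C^n:(0,z)\in Z_{T,n-1}\}$ lies in the zero set $H_T$ of a nonzero polynomial.*

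*Proof* The dimension of a set will mean that of its Zariski closure. For $T=0$ the set is the line $\mathbb C\mathbf 1$. Let $S$ denote coordinatewise squaring. Its fibres are finite, so taking preimages under $S$ does not increase dimension.

Vectors whose first fold is free lie in $S^{-1}(Z_{T-1,f-1})+\mathbb C\mathbf 1$. By induction, this set has dimension at most $f+1$.

Vectors whose first fold is pinned at coordinate $i$ lie in

$$S^{-1}\big(Z_{T-1,f}\cap\{w_i=0\}\big)+\mathbb C\mathbf 1.$$

Since $Z_{T-1,f}$ is invariant under translation by $\mathbb C\mathbf 1$, its slice $\{w_i=0\}$ has dimension one less, hence at most $f$. So this set also has dimension at most $f+1$.

The same slicing argument shows that $Z_{T,n-1}\cap\{u_0=0\}$ has dimension at most $n-1$. □

**Lemma 3** *Let $u\in\mathbb R^{n+1}$ with $\|u\|\le\frac14$. Let $P(z)=(1-t)z+tz^2$ with $t\in\mathbb R$, and put $g=\min_i|P'(u_i)|$. If $w\in Z_{T,f}$ and $\|P(u)-w\|\le R$, then*

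$$g\operatorname{dist}(u,Z_{T+1,f+1})\le2R,\qquad \operatorname{dist}(u,Z_{T+1,f})^2\le4R+g^2. \tag{10}$$

*Proof* The first inequality is immediate for $t=0$. For $t\ne0$, write $P(z)=t(z-c)^2+v$. For each $i$, factor $P(z)-w_i=t(z-\hat u_i)(z-\tilde u_i)$, where $\hat u_i$ is the root nearer to $u_i$. Then $|P'(u_i)|\le2|t||u_i-\tilde u_i|$, and so $g|u_i-\hat u_i|\le2R$. Moreover, $(\hat u-c\mathbf 1)^2=(w-v\mathbf 1)/t\in Z_{T,f}$. Hence $\hat u\in Z_{T+1,f+1}$, which proves the first inequality.

If $|t|\le\frac12$, then $g\ge\frac14\ge\|u\|$ and the second inequality holds. Otherwise choose $i$ with $|P'(u_i)|=g$, so that $|P(u_i)-v|=g^2/(4|t|)$. Define a new vector $\hat u$ by

$$(\hat u_l-c)^2=(w_l-w_i)/t,$$

taking for each $l$ the solution nearer to $u_l$. Since $\hat u_i=c$, this fold is pinned, and $\hat u\in Z_{T+1,f}$. Finally,

$$|\hat u_l-u_l|^2\le\big|(\hat u_l-c)^2-(u_l-c)^2\big|=\frac{|w_l-w_i-P(u_l)+v|}{|t|}\le\frac{2R}{|t|}+\frac{g^2}{4t^2}\le4R+g^2.\qquad\square$$

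We can now prove the main result.

**Theorem 1** *Let $n\ge1$ and $q\ge2$. For every rule there is a system $F\in C^q(D)$ satisfying Assumption 1 (i) and (ii) with the following property. For almost every $x_0\in D$ and almost every seed, if the run is admissible, then its R-order is at most $\rho_{n,q}$.*

*Proof* By Fubini's theorem, it suffices to prove the assertion almost surely for the random system (6). Consider an admissible run for which Lemma 1 holds for every $H_T$. Write $\rho=\rho_{n,q}$ and $a_k=-\log\|e_k\|$.

Fix $T\ge1$ and let $K$ be large. Constants may depend on $T$ and on the run, but not on $K$. For $K-T\le k\le K$ and $1\le j\le n$, put

$$\bar e_k=(0,e_k),\qquad \sigma_j(k)=\operatorname{dist}(\bar e_k,Z_{K-k,\,j-1}),\qquad \lambda_j(k)=-\log\sigma_j(k).$$

Translating a vector $u\in Z_{T,n-1}$ by $-u_0\mathbf 1$ shows that $\sigma_n(k)\ge\frac12\operatorname{dist}(e_k,H_T)$. Lemma 1 and the nesting of the sets therefore give

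$$0\le a_k\le\lambda_1(k)\le\dots\le\lambda_n(k)\le qa_{k-1}+O(K). \tag{11}$$

Fix $k$ with $K-T\le k<K$, and abbreviate $\lambda_j=\lambda_j(k)$ and $\lambda_j'=\lambda_j(k+1)$. By (11), the remainder in (7) is at most $C^K\sigma_n(k+1)$. After enlarging $C$, for each $j$ there is thus a vector $w\in Z_{K-k-1,j-1}$ with

$$\|P_k(\bar e_k)-w\|\le C^K\sigma_j(k+1).$$

Apply Lemma 3 with $u=\bar e_k$. The number $\gamma=-\log g$, possibly $+\infty$, does not depend on $j$. For some $B=O(K)$ we obtain

$$\lambda_j'\le\lambda_{j+1}+\gamma+B,\qquad \min(\lambda_j'/2,\gamma)\le\lambda_j+B\qquad(j<n).$$

Let $m$ be the least $j<n$ with $\gamma\le\lambda_j+B$, and let $m=n$ if there is none. Use the second inequality for $j<m$, the first for $m\le j<n$, and (11) for $j=n$. Up to additive terms $O(K)$, this gives

$$\lambda_j'\le2\lambda_j\quad(j<m),\qquad \lambda_j'\le\lambda_{j+1}+\lambda_m\quad(m\le j<n),\qquad \lambda_n'\le q\lambda_1. \tag{12}$$

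Define

$$V(k)=\sum_{j=1}^n\rho^{n-j}\lambda_j(k),\qquad W_l=\sum_{j=l}^n\rho^{n-j}.$$

By (12), $V(k+1)\le\Lambda+O(K)$, where

$$\Lambda=\sum_{j<m}2\rho^{n-j}\lambda_j+\sum_{m\le j<n}\rho^{n-j}(\lambda_{j+1}+\lambda_m)+q\lambda_1.$$

We claim that $\Lambda\le\rho V(k)$. Both sides are linear in $(\lambda_j)$, which is nonnegative and nondecreasing. It is therefore enough to check the vectors with $\lambda_j=0$ for $j<l$ and $\lambda_j=1$ for $j\ge l$. For such a vector $V=W_l$, and

$$\Lambda=\begin{cases}2(W_1-1)+q=\rho W_1, & l=1,\\ 2(W_l-1)\le\rho W_l, & 1<l\le m,\\ W_{l-1}-1=\rho W_l, & l>m.\end{cases}$$

The first equality is (4). This proves the claim, so $V(k+1)\le\rho V(k)+O(K)$.

Iterate this $T$ times. By (11), $W_1a_K\le V(K)$ and $V(K-T)\le qW_1a_{K-T-1}+O(K)$. Hence, for all large $K$,

$$a_K\le q\rho^Ta_{K-T-1}+O(K).$$

It follows that $\limsup_K a_K^{1/K}\le(q\rho^T)^{1/(T+1)}$. Letting $T\to\infty$ completes the proof. □

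### Attaining the barrier on weakly coupled systems

Let $\kappa_n\in(2,\frac52)$ be the solution of

$$(\kappa-2)(1+\kappa+\dots+\kappa^{n-1})=5/\kappa-2. \tag{13}$$

**Theorem 2** *Let Assumption 1 (i) and (ii) hold, and let $x_0$ be sufficiently close to $x_*$. Then Algorithm 1 has R-order at least $\rho_{n,q}$. If $q=3$, Algorithm 2 has R-order at least $\kappa_n$. In each case the run is well defined and admissible.*

*Proof* We may assume that no iterate equals $x_*$. The remainder in Assumption 1 (ii) has derivative $O(\|s\|^{q-1})$. Hence

$$d_{k,l}=p_l(e_{k,l})/p_l'(e_{k,l})+O(\|e_k\|^q)=e_{k,l}+O(e_{k,l}^2+\|e_k\|^q).$$

Whenever $t_k-1=O(\|e_k\|)$, it follows that

$$|e_{k+1,l}|\le C\big(\|e_k\||e_{k,l}|+\|e_k\|^q\big)\qquad(1\le l\le n). \tag{14}$$

We show that both algorithms have $t_k-1=O(\|e_k\|)$, and so converge at least quadratically. We also show that for $k\ge1$

$$|e_{k+1,i_k}|\le C\delta_k, \tag{15}$$

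where $\delta_k=\|e_k\|^q$ for Algorithm 1 and $\delta_k=\|e_{k-1}\|^5$ for Algorithm 2. Write $i=i_k$. Near $x_*$, both $|d_{k,i}|$ and $|e_{k,i}|$ are at least $\|e_k\|/2$.

For Algorithm 1, we have $e_{k+1,i}=(\Psi_k-x_*)_i$ and $(t_k-1)d_{k,i}=O(\|e_k\|^2)$. Both assertions follow.

For Algorithm 2, write $p_l(z)=z+c_lz^2$. The first step is a Newton step, so suppose inductively that $\|e_k\|\le\|e_{k-1}\|/2$. Then $\|s\|$ is comparable to $\|e_{k-1}\|$, and Taylor's theorem gives

$$(J_k^{-1}y)_i=s_i-c_is_i^2+O(\|s\|^3).$$

If $s_i^2\ge\|s\|^3$, this quantity is nonzero and $\beta_k=-c_i+O(\|s\|^3/s_i^2)$. Otherwise $\beta_k=0$. In both cases

$$|\beta_k+c_i|\le C\min(1,\|s\|^3/s_i^2). \tag{16}$$

Thus $\beta_k$ is bounded, $t_k-1=O(\|e_k\|)$, and the induction continues.

Apply (14) at step $k-1$ and use $e_{k-1,i}=-s_i+O(\|s\|^2)$. This gives $|d_{k,i}|\le C(\|s\||s_i|+\|s\|^3)$. Since $e_{k,i}=d_{k,i}+c_id_{k,i}^2+O(\|e_k\|^3)$, we obtain from (16)

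$$e_{k+1,i}=(c_i+\beta_k)d_{k,i}^2+O(\|e_k\|^3)=O(\|s\|^5).$$

This is (15).

The rest of the proof treats both algorithms, for which $\|e_k\|^q=O(\delta_k)$. Let $\nu_j(k)$ be the $j$th largest modulus of a coordinate of $e_k$, and put $\nu_{n+1}(k)=0$. If $e_{k,i}$ is replaced by zero, the $j$th largest modulus becomes at most $2\nu_{j+1}(k)$, because $|e_{k,i}|\ge\|e_k\|/2$. So (14) and (15) give

$$\nu_j(k+1)\le C\big(\|e_k\|\nu_{j+1}(k)+\delta_k\big).$$

Applying this $n$ times, we find

$$\|e_{k+n}\|\le C_1\max_{0\le j<n}\ \delta_{k+j}\prod_{j<l<n}\|e_{k+l}\|\qquad(k\ge1). \tag{17}$$

Let $(\omega,p)$ be $(\rho_{n,q},q)$ for Algorithm 1 and $(\kappa_n,5/\kappa_n)$ for Algorithm 2. Then $\omega,p\ge2$. The numbers $E_j=p\omega^j+\sum_{j<l<n}\omega^l$ satisfy $E_0=\omega^n$ and

$$E_{j+1}-E_j=\omega^j\big(p(\omega-1)-\omega\big)\ge0.$$

Put $\varepsilon_0=\min(1,1/C_1)$. For $x_0$ close enough to $x_*$, there is $\theta\in(0,1)$ such that $\|e_j\|\le\varepsilon_0\theta^{\omega^j}$ for $j\le n$. If this bound holds for all indices below $k+n$, then (17) gives

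$$\|e_{k+n}\|\le C_1\varepsilon_0^2\max_j\theta^{\omega^kE_j}\le\varepsilon_0\theta^{\omega^{k+n}}.$$

By induction the bound holds for every index. □

Theorems 1 and 2 show that $\rho_{n,q}$ is exactly the best order that a rule with admissible runs can guarantee on weakly coupled $C^q$ systems. By (4) and (13), as $n\to\infty$,

$$\rho_{n,3}=2+(1+o(1))2^{-n},\qquad \kappa_n=2+(\tfrac12+o(1))2^{-n}.$$

With only function values and Jacobians, the best order on weakly coupled $C^3$ systems is therefore $2+\Theta(2^{-n})$.

### General systems of two equations

Without weak coupling the barrier can be lower. In the plane we find it exactly for $q=3$.

**Theorem 3** *Let $n=2$.*

*(a) For every $q\ge2$ and every rule, there is $F\in C^q(D)$ satisfying Assumption 1 (i) such that, for almost every $x_0$ and seed, an admissible run has R-order at most $\sqrt{q+2}$.*

*(b) There is a deterministic rule using $F$, $J$ and $F''$ whose runs are admissible and have R-order at least $\sqrt5$, whenever Assumption 1 (i) holds with $q=3$ and $x_0$ is sufficiently close to $x_*$.*

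*Proof* (a) Identify $\mathbb R^2$ with $\mathbb C$, and interpret $G$ in (6) as a function of one complex variable. Then (7) holds with the complex square, and the proof of Lemma 1 is unchanged.

Write $z=e_k$, $z'=e_{k+1}$ and $t=t_k$, with $k$ large. Lemma 1, applied to the zero set of the second coordinate, gives $|\operatorname{Im}z'|\ge C^{-k}|z|^q$. Together with (7), and with a larger $C$, this yields

$$|z|\,|1-t+tz|\le C^k|z'|,\qquad |\operatorname{Im}z|\,|1-t+2t\operatorname{Re}z|\le C^k|\operatorname{Im}z'|.$$

Put $a=-\log|z|$ and $h=-\log|\operatorname{Im}z|$, and define $a',h'$ likewise.

If $|1-t+tz|\ge|z|/8$, then

$$a'\le2a+O(k),\qquad h'\le qa+O(k).$$

If $|1-t+tz|<|z|/8$, then $t\ge\frac12$ because $z$ is small. Hence $|\operatorname{Im}z|\le|z|/4$ and $|\operatorname{Re}z|\ge3|z|/4$. It follows that $|1-t+2t\operatorname{Re}z|\ge t|\operatorname{Re}z|-|z|/8\ge|z|/4$, and so

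$$a'\le h'\le a+h+O(k).$$

Let $\omega=\sqrt{q+2}\ge2$ and $V=\max(a+h,\omega a)$. In both cases $V'\le\omega V+O(k)$. Therefore $a=O(\omega^k)$, and Fubini's theorem gives (a).

(b) Let $Q_k=\frac12J_k^{-1}F''(x_k)$, a symmetric bilinear map. Taylor's theorem gives

$$e_{k+1}=Q_k(d_k,d_k)-(t_k-1)d_k+O(\|e_k\|^3). \tag{18}$$

Let $k$ be even. The function $v\mapsto\det(v,Q_k(v,v))$ is odd, so it vanishes somewhere on the Euclidean unit circle. Choose the zero $v$ of least polar angle and write $Q_k(v,v)=\ell v$. Let $w$ be the rotation of $v$ through a right angle, write $d_k=\alpha v+\beta w$, and take

$$t_k=1+w^{\mathrm T}Q_k(2\alpha v+\beta w,w),\qquad t_{k+1}=1+\ell\,v^{\mathrm T}d_{k+1}.$$

Put $\eta=\|e_k\|$. The choice of $t_k$ cancels the $w$-component of the first two terms in (18). Hence $e_{k+1}$ and $d_{k+1}$ both equal $\gamma v+O(\eta^3)$ for some $\gamma=O(\eta^2)$. Since $Q_{k+1}=Q_k+O(\eta)$, a second use of (18) gives

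$$e_{k+2}=\ell\gamma^2v-\ell\gamma^2v+O(\eta^5)=O(\|e_k\|^5).$$

The step lengths tend to $1$, and (b) follows. □

## Numerical values and an example

Table 1 lists the solutions of (4) and (13). They are computed from these equations and are not experimental measurements. For comparison, Chebyshev's method has order three in every dimension, using the same information as Algorithm 1 with $q=3$.

**Table 1** Orders on weakly coupled $C^3$ systems

| $n$ | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|
| Best possible order $\rho_{n,3}$ (Algorithm 1) | 2.3028 | 2.1304 | 2.0622 | 2.0307 | 2.0010 |
| Guarantee $\kappa_n$ (Algorithm 2) | 2.1163 | 2.0587 | 2.0299 | 2.0152 | 2.0005 |

The systems in Theorem 1 have finite smoothness. For the particular choice (3), a polynomial system already excludes any order above two.

**Proposition 1** *Let $F(x)=(x_1+x_2^2,\ x_2+x_1^2)^{\mathrm T}$. If $x_0\ne0$ is sufficiently small and $|x_{0,2}|\le|x_{0,1}|/10$, then the iteration (2)–(3) satisfies*

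$$0.9\|x_k\|^2\le\|x_{k+1}\|\le1.1\|x_k\|^2\qquad(k\ge0).$$

*Proof* Put $Q(x)=(x_2^2,x_1^2)^{\mathrm T}$, $K_1=\{|x_2|\le|x_1|/10\}$ and $K_2=\{|x_1|\le|x_2|/10\}$. We prove by induction that the bounds hold and that the iterates alternate between the two cones. By symmetry, suppose that $x_k\in K_1$ and, if $k\ge1$, that $x_{k-1}\in K_2$.

For $k\ge1$, let $v=x_{k-1}/\|x_{k-1}\|_2$. Since $y-J_ks=-Q(s)$, formula (3) gives

$$b_k=-(v^{\mathrm T}Q(v))\,v+O(\|x_{k-1}\|).$$

Here $|v^{\mathrm T}Q(v)|=|v_1v_2(v_1+v_2)|\le0.11$ and $|v^{\mathrm T}x_k|\le0.2\|x_k\|$. Hence $|t_k-1|\le0.03\|x_k\|$, and this also holds for $k=0$. Now

$$x_{k+1}=Q(x_k)+(1-t_k)x_k+O(\|x_k\|^3).$$

Its first coordinate has modulus at most $0.05\|x_k\|^2$. Its second lies between $0.9\|x_k\|^2$ and $1.1\|x_k\|^2$. Thus $x_{k+1}\in K_2$, and the induction is complete. □

## Conclusion

A common denominator confines the iteration to the Newton direction. With bounded step lengths and information taken at the iterates, this limits the guaranteed order on $C^q$ systems to $\rho_{n,q}\le2+(q-2)/(2^n-1)$. Higher derivatives, memory and randomization do not remove the limit. The value $\rho_{n,q}$ is exact on weakly coupled systems, and $\sqrt5$ is exact on general $C^3$ systems of two equations. For general systems with $n\ge3$ and $q\ge3$, the barrier holds but we have not determined the exact optimum. Line searches and runs with unbounded step lengths are not covered.

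## References

Barintag S, Hu J, Tugal Z, Chen J-S (2026) Soft Comput 30:4765–4782. doi:10.1007/s00500-025-10673-1

Brent R, Winograd S, Wolfe P (1973) Optimal iterative processes for root-finding. Numer Math 20:327–341

Brudnyi YuA, Ganzburg MI (1973) On an extremal problem for polynomials in $n$ variables. Math USSR Izv 7:345–356

Cassel S (2020) Self-accelerating root search and optimisation methods based on rational interpolation. arXiv:2008.04338

Castro Marín RA (2026) Proof of the Cordero–Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations. arXiv:2611.08801

Colbrook MJ (2026) Adversarial Wronskians: a proof of the Kung–Traub conjecture. arXiv:2610.40660

Davidon WC (1980) Conic approximations and collinear scalings for optimizers. SIAM J Numer Anal 17:268–281

Hildebrand R (2020) Optimal step length for the Newton method near the minimum of a self-concordant function. arXiv:2003.08650

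Saheya B, Chen G, Sui Y, Wu C (2016) A new Newton-like method for solving nonlinear equations. SpringerPlus 5:1269

Shea B, Schmidt M (2024) Greedy Newton: Newton's method with exact line search. arXiv:2401.06809

Sui Y, Saheya, Chen G (2014) An improvement for the rational approximation RALND at accumulated two-point information. Math Numer Sinica 36:51–64

Tiruneh AT (2012) A two-point Newton method suitable for non-convergent cases and with super-quadratic convergence. arXiv:1210.5766

Traub JF (1964) Iterative methods for the solution of equations. Prentice-Hall, Englewood Cliffs

Wang H, Wang Q (2021) A new Gauss–Newton-like method for nonlinear equations. Turk J Math 45:264–280

Woźniakowski H (1974) Maximal stationary iterative methods for the solution of operator equations. SIAM J Numer Anal 11:934–949

Yao AC (1977) Probabilistic computations: toward a unified measure of complexity. In: Proceedings of the 18th Annual Symposium on Foundations of Computer Science, pp 222–227
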